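# Explicit Optimal Portfolios for Power Utility in Gaussian Markets with Memory, Hidden Factors and Delay

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tenney solved the portfolio problem for power utility of final wealth when a fully observed Gaussian Markov state enters risk premia linearly and the interest rate quadratically. We solve it when the market price of risk is any square-integrable Gaussian process, accumulated interest has degree at most two in the Gaussian noise, and the investor sees any increasing, non-anticipating flow of jointly Gaussian signals. Markets may be incomplete. One finite measure and two critical exponents determine the value, finite or not, for every nonzero utility exponent below one. Strictly between the critical exponents, the optimal portfolio is unique, affine in the signals, and obtained from linear equations. The upper critical exponent does not depend on the information. An example shows that affine portfolios need not be optimal for an investor who forgets.

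Classification codes from Journal of Economic Literature: C61, G11.

Key words: portfolio choice, power utility, Gaussian process, partial information, delay, relative entropy, nirvana solution.

We consider an investor with power utility of final wealth and no intermediate consumption. Theorem 1 of Tenney [22] treats this investor when a fully observed state vector solves a linear stochastic differential equation. It presupposes a solution of a Riccati equation and derives the portfolio from the Bellman equation. We keep the Gaussian-quadratic structure and remove the other restrictions. The risk premium need not be Markov or a semimartingale. Factors may be hidden, signals may be noisy, late or sampled at fixed dates, and each asset may have its own execution lag. We assume no solvability condition, and we prove optimality among all pathwise square-integrable strategies.

We then study how the solution depends on information and risk aversion. The exponent above which expected utility becomes infinite is the same for a fully informed investor as for one who observes nothing. The logarithm of the optimal certainty equivalent is an operator monotone function of the exponent between its critical values. Under full information the value is infinite at the critical exponents, while under delay it can be finite there.

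The problem goes back to Merton [20]. Kim and Omberg [14] solved the one-factor Gaussian case and found the infinite values that they called nirvana solutions. Kuroda and Nagai [16] and Liu [19] treated many factors, and Lakner [17] and Brendle [3] treated hidden Gaussian drifts. These models have a finite-dimensional state. Gabih, Kondakji and Wunderlich [10] give sufficient conditions for a finite value when the drift is a hidden Ornstein–Uhlenbeck process.

Beyond the Markov case, Inoue and Nakano [11] solve a particular Gaussian model with memory, and Fouque and Hu [9] give a representation and approximations for one fractional factor. Abi Jaber, Miller and Pham [1] solve the mean-variance problem in Gaussian Volterra models by operator Riccati equations. The work closest to ours is that of Dolinsky [6]. He treats exponential utility, one asset, zero interest and delayed observation of a Gaussian price. He uses a Gaussian change of measure and solves one linear Fredholm equation for each shock date, and our solution shares both features.

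The passage from an exponential criterion to a linear-quadratic game is due to Jacobson [12], and to Whittle [23] under partial observation. Its formulation by relative entropy is standard [2], [5], [8], [18]. Our main step is to change the measure in the order in which the investor *learns* the noise, and then to separate the entropy-penalized return exactly into one quadratic form for each piece of news. This works for both signs of the exponent. To our knowledge neither the resulting formula nor the exact finiteness criterion was known for general Gaussian markets, even with full information.

We do not cover intermediate consumption, which Liu [19] allows in complete markets, or non-Gaussian factors such as square-root processes.

## 1 Economic Framework

All randomness is generated by an isonormal process $\xi$ on a separable Hilbert space $H$, under a probability $\mathbb P$. Thus the $\xi(h)$ are centered, jointly Gaussian, and $E\,\xi(h)\xi(h')=\langle h,h'\rangle$. All $\sigma$-fields are completed. We use $|\cdot|$ and $\langle\cdot,\cdot\rangle$ in every Hilbert space, including spaces of Hilbert–Schmidt operators. For a Hilbert–Schmidt operator $K$ on $H$ we put $K\xi=\sum_j\xi(h_j)Kh_j$, where $(h_j)$ is an orthonormal basis. Let $U=L^2([0,T];\mathbb R^n)$.

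There is a short rate $r$, and there are $n$ risky assets with prices $dP=I_P\alpha\,dt+I_PG\,d\beta$. Here $I_P$ is the diagonal matrix of prices, $G(t)$ is deterministic and bounded with bounded inverse, and $\beta$ is a standard $n$-dimensional Brownian motion with components in $\xi(H)$. An $n\times p$ volatility matrix of full row rank, as in [22], is reduced to this form by replacing it with $(GG')^{1/2}$. We do not require $\beta$ to generate all the noise.

Let $a$ be the vector of portfolio weights, and put $\pi=G'a$, $\theta=G^{-1}(\alpha-r1)$ and $R=\int_0^Tr\,dt$. The logarithm of $W_T/W_0$ is

$$X(\pi)=R+\langle\pi,\theta\rangle+\int_0^T\pi'\,d\beta-\tfrac12|\pi|^2. \tag{1}$$

Define $N:H\to U$ by $\xi(N^*\phi)=\int\phi'\,d\beta$, so that $NN^*=I$. We make three assumptions.

**(A1)** $\theta=m+K\xi$, where $m\in U$ and $K:H\to U$ is Hilbert–Schmidt. That is, $\theta$ is a jointly Gaussian process with $E\int|\theta_t|^2dt<\infty$.

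**(A2)** $R=R_0+\xi(l)+\frac12\sum_j\lambda_j(\xi(h_j)^2-1)$, where $R_0\in\mathbb R$, $l\in H$, and $(\lambda_j,h_j)$ are the eigenpairs of a self-adjoint Hilbert–Schmidt operator $\Lambda$. This holds if $r$ is a quadratic function, with bounded coefficients, of a square-integrable Gaussian state process.

**(A3)** The investor's information is $\mathcal F_t=\sigma(\xi(h):h\in H_t)$, for an increasing right-continuous family of closed subspaces $H_t$. The increments of $\beta$ after $t$ are independent of $\mathcal F_t$.

We also fix an increasing family of closed subspaces $U_t\subset U$, each containing $L^2([0,t];\mathbb R^n)$. A *strategy* is a $U$-valued random variable $\pi$ such that $\langle\pi,\phi\rangle$ is $\mathcal F_t$-measurable for all $t$ and all $\phi\in U_t$. The standard choice $U_t=L^2([0,t];\mathbb R^n)$ gives all adapted processes with $\int|\pi_t|^2dt<\infty$ almost surely. Larger spaces describe early commitments, such as fixing the weight of asset $i$ a time $\delta_i$ in advance. The investor chooses weights, which are maintained by rebalancing even when current prices are unobserved.

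Utility is $W^\gamma/\gamma$, with $\gamma<1$ and $\gamma\neq0$. The value at time zero is $f(\gamma)W_0^\gamma/\gamma$, where

$$f(\gamma)=\sup_\pi Ee^{\gamma X(\pi)}\quad(\gamma>0),\qquad f(\gamma)=\inf_\pi Ee^{\gamma X(\pi)}\quad(\gamma<0).$$

For $\gamma>0$, $f=\infty$ is nirvana. For $\gamma<0$ it means that every strategy has expected utility $-\infty$.

By Theorem 5 in the appendix, we may and do assume that

$$H=L^2([0,1];\ell^2),\qquad \xi(h)=\int_0^1h'\,dz,\qquad H_t=L^2([0,\tau(t)];\ell^2). \tag{2}$$

Here $z$ is a sequence of independent Brownian motions with filtration $\mathcal Z_s$, and $\tau$ is nondecreasing. We call $s$ the *information clock*. Noise that is never observed comes after $\tau(T)$. In examples we replace $[0,1]$ and $\ell^2$ by other intervals and Hilbert spaces, which changes nothing below.

## 2 Solving the Portfolio Problem with Power Utility

We first define the quantities in the solution. The operators $K$ and $\Lambda$ have Hilbert–Schmidt valued kernels:

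$$Kh=\int_0^1k(s)h(s)\,ds,\qquad \Lambda h=\int_0^1\lambda(s)h(s)\,ds.$$

Let $p_s$ be multiplication by $1_{(s,1]}$ on $H$. Let $e_s$ be the projection of $U$ onto the orthogonal complement of $\bigcup\{U_t:\tau(t)<s\}$. Thus $p_s$ selects the noise that comes after $s$, and $e_s$ selects the positions that can still react to the news at $s$. With $B=K+N$, put

$$\begin{aligned}A&=\Lambda+B^*B,& b&=l+B^*m,\\ A_s&=p_s(\Lambda+B^*e_sB)p_s,\quad& b_s&=p_s\big(\lambda(s)+B^*e_sk(s)\big),\end{aligned}$$

$$g=R_0+\tfrac12|m|^2+\tfrac12\int_0^1|e_sk(s)|^2ds .$$

Define a finite positive measure $\nu$ on the real line by

$$\int\varphi\,d\nu=\langle b,\varphi(A)b\rangle+\int_0^1\langle b_s,\varphi(A_s)b_s\rangle\,ds$$

for bounded Borel $\varphi$. The integrand is measurable because $p_s$ and $e_s$ are monotone in $s$. Finally, let $\kappa\geq0$ be the least number such that $A_s\geq-\kappa I$ for almost every $s$, and set

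$$\gamma_+=1/\max\operatorname{spec}A,\qquad \gamma_-=-1/\kappa\in[-\infty,0).$$

None of these objects depends on $\gamma$.

The operator $A$ differs from the infinite-rank projection $N^*N$ by a compact operator, so $0<\gamma_+\leq1$. Since $A_s\leq p_sAp_s$, we have $A_s\leq I/\gamma_+$. Letting $s\downarrow0$ in the same inequality gives $A\geq-\kappa I$. Hence the spectra of $A$ and of almost every $A_s$, and the support of $\nu$, lie in $[-\kappa,1/\gamma_+]$.

**Theorem 1** *Assume (A1)–(A3), and let $\gamma<1$, $\gamma\neq0$.*

*(i) If $\gamma_-\leq\gamma\leq\gamma_+$, then, with $1/0=+\infty$,*

$$\log f(\gamma)=\gamma g+\frac{\gamma^2}{2}\int\frac{\nu(dx)}{1-\gamma x}. \tag{3}$$

*(ii) If $\gamma<\gamma_-$ or $\gamma>\gamma_+$, then $f(\gamma)=\infty$.*

*(iii) If $\gamma_-<\gamma<\gamma_+$, then $f(\gamma)$ is finite and there is exactly one optimal strategy, up to null sets. Solve the linear equations*

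$$(I-\gamma A)\bar v=\gamma b,\qquad (I-\gamma A_s)V(s)=\gamma b_s. \tag{4}$$

*Let $\mathbf V$ be the Volterra operator $\mathbf Vh=\int_0^1V(s)h(s)\,ds$, and put*

$$v=(I+\mathbf V)^{-1}(\bar v+\mathbf V\xi),\qquad \hat z_s=z_s-\int_0^sv_u\,du. \tag{5}$$

*The optimal weights are $a=(G')^{-1}\pi^*$, where*

$$\pi^*=m+B\bar v+\int_0^1e_s\big(k(s)+BV(s)\big)\,d\hat z_s. \tag{6}$$

Proof.

Let $\mathcal Q$ be the set of probabilities $\mathbb Q$ equivalent to $\mathbb P$ with finite entropy $\operatorname{Ent}\mathbb Q=E^{\mathbb Q}\log(d\mathbb Q/d\mathbb P)$. Under such a measure $z$ has a drift $v$, and $z^{\mathbb Q}=z-\int v\,ds$ is a Brownian motion. As an $H$-valued random variable the drift has a representation

$$v=\bar v+\int_0^1V(s)\,dz^{\mathbb Q}_s,\qquad V(s)=p_sV(s), \tag{7}$$

where $\bar v$ is deterministic and $V$ is predictable. Define

$$q(h)=\gamma\langle b,h\rangle-\tfrac12\langle h,(I-\gamma A)h\rangle,\qquad q_s(V)=\gamma\langle b_s,V\rangle-\tfrac12\langle V,(I-\gamma A_s)V\rangle,$$

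$$\Phi(\mathbb Q)=\gamma g+q(\bar v)+E^{\mathbb Q}\int_0^1q_s(V(s))\,ds. \tag{8}$$

Let $\pi^{\mathbb Q}$ be the right side of (6), with $z^{\mathbb Q}$ in place of $\hat z$. Theorem 6 in the appendix shows that $\pi^{\mathbb Q}$ is a strategy. It also shows that, for every strategy $\pi$, the positive part of $X(\pi)$ is $\mathbb Q$-integrable and

$$\Psi(\pi,\mathbb Q):=\gamma E^{\mathbb Q}X(\pi)-\operatorname{Ent}\mathbb Q=\Phi(\mathbb Q)-\frac\gamma2E^{\mathbb Q}|\pi-\pi^{\mathbb Q}|^2. \tag{9}$$

*Step 1. We show that $\log f=\sup_{\mathcal Q}\Phi$.* For every strategy,

$$\log Ee^{\gamma X(\pi)}=\sup_{\mathbb Q\in\mathcal Q}\Psi(\pi,\mathbb Q). \tag{10}$$

Indeed, Jensen's inequality gives "$\geq$". Conversely, put $Y_j=\min(\gamma X(\pi),j)$, and let $\mathbb Q_j$ have density proportional to $e^{Y_j}$. Then $\Psi(\pi,\mathbb Q_j)\geq\log Ee^{Y_j}$, and we let $j\to\infty$. In particular, bounded densities suffice in (10).

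If $\gamma>0$, the claim follows from (9) and (10) by taking the supremum over $\pi$.

If $\gamma<0$, the same equations give $\log f\geq c:=\sup\Phi$. Suppose that $c<\infty$. We construct a strategy attaining $c$ by the usual minimax argument.

Let $\mathcal S$ be the Hilbert space of strategies with $E|\pi|^2<\infty$. Let $\mathcal Q_b$ consist of the measures whose densities are bounded above and away from zero. On $\mathcal S\times\mathcal Q_b$, the function $\Psi$ is finite and concave in $\mathbb Q$. By (9) it is convex and continuous in $\pi$, and its minimum $\Phi(\mathbb Q)$ is attained at $\pi^{\mathbb Q}\in\mathcal S$.

Fix $\varepsilon>0$ and $\mathbb Q_1,\dots,\mathbb Q_j\in\mathcal Q_b$. Suppose no $\pi\in\mathcal S$ satisfied $\Psi(\pi,\mathbb Q_i)<c+\varepsilon$ for all $i$. Separation in $\mathbb R^j$ would then give probability weights $\omega_i$ with $\sum\omega_i\Psi(\pi,\mathbb Q_i)\geq c+\varepsilon$ for all $\pi\in\mathcal S$. By concavity, $\Phi(\sum\omega_i\mathbb Q_i)\geq c+\varepsilon$, a contradiction.

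Hence the weakly closed sets $\{\pi\in\mathcal S:\Psi(\pi,\mathbb Q)\leq c+\varepsilon\}$, for $\mathbb Q\in\mathcal Q_b$ and $\varepsilon>0$, have the finite intersection property. Those with $\mathbb Q=\mathbb P$ are bounded, so weakly compact. There is therefore a common point $\pi^\circ$.

We have $\Psi(\pi^\circ,\mathbb Q)\leq c$ on $\mathcal Q_b$. This extends to every $\mathbb Q\in\mathcal Q$ with bounded density, by applying it to $(1-\varepsilon)\mathbb Q+\varepsilon\mathbb P$ and using concavity. Now (10) shows that $\log f=c$ and that $\pi^\circ$ is optimal.

*Step 2. We compute $\sup\Phi$.* By Theorem 6, every deterministic pair $(\bar v,V)$ with $V(s)=p_sV(s)$ and $\int|V|^2ds<\infty$ belongs to exactly one $\mathbb Q\in\mathcal Q$, whose drift is given by (5).

If $\gamma>\gamma_+$, some $h$ has $\langle h,(I-\gamma A)h\rangle<0$. Take $V=0$ and $\bar v=jh$, and let $j\to\infty$. Then $\Phi\to\infty$.

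If $\gamma<\gamma_-$, separability gives an $h$ with $\langle h,(I-\gamma A_s)h\rangle<0$ for $s$ in a set $S$ of positive measure. The inequality persists with $p_sh$ in place of $h$. Take $\bar v=0$ and $V(s)=j1_S(s)\,p_sh\otimes u$, for a unit vector $u\in\ell^2$. Again $\Phi\to\infty$. This proves (ii).

If $\gamma_-\leq\gamma\leq\gamma_+$, then $I-\gamma A$ and almost every $I-\gamma A_s$ are nonnegative. Maximizing $q$ and each $q_s$ separately, by the spectral theorem, bounds $\Phi$ by the right side of (3). For the reverse inequality take

$$\bar v=\gamma\big((1+\varepsilon)I-\gamma A\big)^{-1}b,\qquad V(s)=\gamma\big((1+\varepsilon)I-\gamma A_s\big)^{-1}b_s .$$

Since $A_s$ commutes with $p_s$, we have $V(s)=p_sV(s)$. This choice gives

$$\Phi\geq\gamma g+\frac{\gamma^2}2\int\frac{\nu(dx)}{1+\varepsilon-\gamma x}.$$

Monotone convergence as $\varepsilon\downarrow0$ proves (i).

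*Step 3. We identify the optimal strategy.* Let $\gamma_-<\gamma<\gamma_+$. The operators in (4) are bounded below by a common positive constant, so $f$ is finite. The forms $q$ and $q_s$ have unique maximizers, given by (4). Hence $\Phi$ has a unique maximizer $\mathbb Q^*$, and $\pi^{\mathbb Q^*}=\pi^*$.

If $\gamma<0$, an optimal strategy exists by Step 1. Any optimal $\pi$ satisfies

$$\log f\geq\Psi(\pi,\mathbb Q^*)=\log f+\tfrac{|\gamma|}2E^{\mathbb Q^*}|\pi-\pi^*|^2,$$

so $\pi=\pi^*$.

If $\gamma>0$, then $\log Ee^{\gamma X(\pi^*)}\geq\Psi(\pi^*,\mathbb Q^*)=\log f$, so $\pi^*$ is optimal. Let $\pi$ be any optimal strategy, and let $\mathbb Q$ have density $e^{\gamma X(\pi)}/f$. Since $f(\gamma')<\infty$ for $\gamma<\gamma'<\gamma_+$, this density has a finite moment of order greater than one. Thus $\mathbb Q\in\mathcal Q$ and $\Psi(\pi,\mathbb Q)=\log f$. By (9), $\mathbb Q=\mathbb Q^*$ and $\pi=\pi^*$.

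QED.

The constant $g$ is the maximal expected logarithmic growth, as (9) shows when $\mathbb Q=\mathbb P$. For deterministic $\theta$ and $r$, the measure $\nu$ is a mass $|m|^2$ at $x=1$, and (3) is Merton's formula.

The solution simplifies whenever $r$ is deterministic. Let $\Sigma=BB^*$, which is the covariance operator of the normalized returns $\theta\,dt+d\beta$. Let $\Sigma_s=e_sBp_sB^*e_s$, their covariance given $\mathcal Z_s$, restricted to the positions that remain free. Then $\gamma_-=-\infty$. The identity $I+\gamma C(I-\gamma C^*C)^{-1}C^*=(I-\gamma CC^*)^{-1}$, with $C=B$ and $C=e_sBp_s$, gives for $\gamma<\gamma_+$

$$\frac{\log f}{\gamma}=R_0+\tfrac12\langle m,(I-\gamma\Sigma)^{-1}m\rangle+\tfrac12\int_0^1\langle e_sk(s),(I-\gamma\Sigma_s)^{-1}e_sk(s)\rangle\,ds, \tag{11}$$

$$\pi^*=(I-\gamma\Sigma)^{-1}m+\int_0^1(I-\gamma\Sigma_s)^{-1}e_sk(s)\,d\hat z_s .$$

In summary, the investor starts from a deterministic plan, and each piece of news revises the positions that are still free. Each revision solves one linear equation.

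## 3 Information and Risk Aversion

We now vary the information and the exponent in a fixed market.

**Theorem 2** *Assume (A1)–(A3).*

*(i) The threshold $\gamma_+$ depends on neither $(H_t)$ nor $(U_t)$. For $\gamma_+<\gamma<1$, expected utility is already unbounded over deterministic strategies. If $r$ is deterministic, then*

$$\frac1{\gamma_+}=\sup_{\phi\in U,\ |\phi|=1}\operatorname{Var}\int_0^T\phi'(\theta\,dt+d\beta).$$

*(ii) The function $\gamma^{-1}\log f(\gamma)$, given the value $g$ at zero, is operator monotone on $(\gamma_-,\gamma_+)$.*

*(iii) There is an infinitely divisible random variable $\zeta$ with $f(\gamma)=Ee^{\gamma\zeta}$ for all nonzero $\gamma\in(\gamma_-,\gamma_+)$.*

Proof.

The operator $A$ is built from $\Lambda$, $K$ and $N$ alone. Passing to the clock (2) only extends it by zero, which does not change the top of its spectrum. Taking $H_t=\{0\}$ gives the statement about deterministic strategies. If $\Lambda=0$, then $\max\operatorname{spec}A=\|BB^*\|$. This proves (i).

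For complex $\gamma$, the imaginary part of $\gamma/(1-\gamma x)$ is $\operatorname{Im}\gamma/|1-\gamma x|^2$. So (3) extends $\gamma^{-1}\log f$ analytically to the upper half-plane, with nonnegative imaginary part. By Löwner's theorem this is equivalent to (ii).

For $x\neq0$ and $\gamma x<1$,

$$\frac{\gamma^2}{1-\gamma x}=\frac1{x^2}\int_0^\infty(e^{\gamma xy}-1-\gamma xy)\,e^{-y}\,dy .$$

Thus (3) is a Lévy–Khintchine formula with mean $g$ and Gaussian variance $\nu(\{0\})$. Its Lévy measure is the image of $1_{x\neq0}(2x^2)^{-1}e^{-y}\nu(dx)\,dy$ under $(x,y)\mapsto xy$, and has a finite second moment.

QED.

By (iii), the single lottery $W_0e^\zeta$ is exactly as good as access to the market for all of these investors at once, although their optimal portfolios differ.

### 3.1 Full Information and Tenney's Model

We say that information is *full* in the following case. The noise is a $p$-dimensional Brownian motion $w$ on $[0,T]$, and $\mathcal F_t$ is its filtration. The process $\theta$ is adapted, $d\beta=N(t)\,dw$ for a deterministic matrix $N(t)$, and $U_t$ is standard. The clock is then calendar time. Here we can settle the critical exponents by a condition on $A$ alone.

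**Theorem 3** *Assume (A1), (A2) and full information, and let $\gamma<1$, $\gamma\neq0$. Then $f(\gamma)<\infty$ if and only if $I-\gamma A\geq\varepsilon I$ for some $\varepsilon>0$. Equivalently, $\gamma_-<\gamma<\gamma_+$.*

Proof.

Adaptedness gives $e_sBp_s=Bp_s$ and $e_sk(s)=k(s)$. Hence $A_s=p_sAp_s$, and $b_s=p_sc(s)$, where $c(s)$ is the kernel of the Hilbert–Schmidt operator $C=\Lambda+B^*K$. It follows that $\kappa$ is the least nonnegative number with $A\geq-\kappa I$, so the two stated conditions are equivalent. By Theorem 1, it remains to prove that $f=\infty$ when $\gamma$ equals $\gamma_-$ or $\gamma_+$.

In that case $M=I-\gamma A$ is nonnegative and has $0$ in its spectrum. It is a compact perturbation of $I-\gamma N^*N\geq c_0I$, where $c_0=\min(1,1-\gamma)>0$. So $Mh=0$ for some $h\neq0$. Put

$$u_t=(I-p_t)h,\qquad F(t)=|u_t|^2,\qquad t_0=\sup\{t:F(t)=0\}.$$

As $t\downarrow t_0$, the unit vectors $u_t/|u_t|$ tend weakly to zero. Therefore

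$$\langle u_t,Mu_t\rangle\geq(c_0-o(1))F(t).$$

The functions $Nu_t$ and $Bp_th$ are supported before and after $t$, respectively. Using this and $Mh=0$,

$$\langle u_t,Mu_t\rangle=-\langle p_th,Mu_t\rangle=\gamma\langle p_th,Au_t\rangle=\gamma\langle p_th,Cu_t\rangle .$$

Let $\chi(s)=\langle p_sh,b_sh(s)\rangle$. By the Cauchy–Schwarz inequality,

$$\Big|\int_{t_0}^t\chi\,ds-\langle p_th,Cu_t\rangle\Big|=\Big|\int_{t_0}^t\langle(p_s-p_t)h,c(s)h(s)\rangle\,ds\Big|\leq F(t)\Big(\int_{t_0}^t|c|^2ds\Big)^{1/2}.$$

The right side is $o(F(t))$, so

$$\gamma\int_{t_0}^t\chi\,ds\geq(c_0-o(1))F(t). \tag{12}$$

Suppose $f<\infty$. By (3), the function $\psi(s)=\langle b_s,(I-\gamma A_s)^{-1}b_s\rangle$, defined by the spectral theorem, is integrable. Since $Mh=0$,

$$\langle p_sh,(I-\gamma A_s)p_sh\rangle=\langle p_sh,Mp_sh\rangle=\langle u_s,Mu_s\rangle\leq\|M\|F(s).$$

The Cauchy–Schwarz inequality now gives $\chi(s)^2\leq\|M\|\,\psi(s)\,|h(s)|^2F(s)$. Hence

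$$\Big|\int_{t_0}^t\chi\,ds\Big|\leq F(t)\Big(\|M\|\int_{t_0}^t\psi\,ds\Big)^{1/2}=o(F(t)),$$

which contradicts (12).

QED.

Tenney's model is the case

$$dY=(d(t)+D(t)Y)\,dt+S(t)\,dw,\qquad \theta=\theta_0(t)+\theta_1(t)Y,\qquad r=r_0(t)+r_1(t)'Y+Y'r_2(t)Y,$$

which we take with bounded coefficients and a fixed $Y_0$. If $\dot y=Dy+Sh$ and $y(0)=0$, then

$$\langle h,(I-\gamma A)h\rangle=\int_0^T\big(|h|^2-\gamma|\theta_1y+Nh|^2-2\gamma\,y'r_2y\big)\,dt .$$

His problem therefore has a finite value exactly when this deterministic form is coercive, and then (6) is its unique solution. Theorems 1 and 3 apply equally when $Y$ is, for example, a vector of fractional Ornstein–Uhlenbeck processes driven by $w$. The Hurst indices may differ, and the correlations with the assets are arbitrary.

### 3.2 Learning with a Delay

Let $n=1$ and $r=0$. Let $\theta$ be constant in time, with law $\mathcal N(m,\sigma^2)$, $\sigma>0$, and independent of $\beta$. The investor sees $\theta t+\beta_t$ with a delay $\delta\in[0,T)$.

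For the clock we use the innovation process on $[0,T]$, followed by an interval that reveals the remaining uncertainty about $\theta$. The posterior variance and the Kalman gain both equal $\eta_s=\sigma^2/(1+\sigma^2s)$. So $k(s)$ is the constant function $\eta_s$, and $e_s$ restricts to $[s+\delta,T]$. On that interval $\Sigma_s=I+\eta_s\,1\otimes1$, while $\Sigma=I+\sigma^2\,1\otimes1$ on $[0,T]$. Hence $\gamma_+=1/(1+\sigma^2T)$ for every delay, and for $\gamma<\gamma_+$ formula (11) becomes

$$\frac{\log f}\gamma=\frac{m^2T}{2\,[1-\gamma(1+\sigma^2T)]}+\frac12\int_0^{T-\delta}\frac{\eta_s^2\,(T-\delta-s)}{1-\gamma[1+\eta_s(T-\delta-s)]}\,ds .$$

If $m=0$ and $\delta>0$, this stays bounded as $\gamma\uparrow\gamma_+$. By (3) and monotone convergence, $f(\gamma_+)<\infty$. Thus Theorem 3 does not extend to delayed information.

### 3.3 An Investor Who Forgets

Assumption (A3) requires information to increase. For risk-averse exponential-quadratic criteria in discrete time, affine rules are known to remain optimal without this requirement; see Krainak, Speyer and Marcus [15] and Dolinsky and Zuk [7]. We show that it cannot be dropped from Theorem 1 when $\gamma>0$. The construction adapts the digit-splitting strategy for the guessing game on a pentagon [21], [4].

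Take $T=5$, $n=1$, $r=0$ and $\gamma=1/2$. On $(i-1,i]$ let $\theta_t=x_i$, where $x_1,\dots,x_5$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of $\beta$, and $0<\sigma<1$. During that period the position may depend only on $t$, $x_{i-1}$ and $x_{i+1}$, with indices modulo 5.

**Theorem 4** *In this market the optimal expected utility is finite. Its ratio to the supremum over strategies affine in $x$ tends to infinity as $\sigma\uparrow1$.*

Proof.

Conditioning on $x$ gives

$$E[e^{X/2}\mid x]=\exp\Big(\tfrac12|x|^2-\tfrac12\int_0^5(\pi_t/2-\theta_t)^2dt\Big).$$

Averaging $\pi$ over each period does not decrease this, and preserves affine strategies. So we may take $\pi_t=2y_i(x_{i-1},x_{i+1})$ in period $i$. Then

$$Ee^{X/2}=(1-\sigma^2)^{-5/2}\,\tilde Ee^{-|y-x|^2/2},$$

where under $\tilde E$ the $x_i$ are independent $\mathcal N(0,\rho^2)$, with $\rho^2=\sigma^2/(1-\sigma^2)$. In particular the value is finite.

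For an affine rule, $x-y=Mx+c$. The matrix $M$ has unit diagonal and vanishes at pairs that are not adjacent on the pentagon. Its principal minors on $\{1,2,4\}$, $\{2,3,5\}$ and $\{1,2,3\}$ are

$$1-M_{12}M_{21},\qquad 1-M_{23}M_{32},\qquad 1-M_{12}M_{21}-M_{23}M_{32}.$$

The sum of the first two minus the third equals 1, so one of them has modulus at least $1/3$. By the Cauchy–Binet formula,

$$\tilde Ee^{-|Mx+c|^2/2}\leq\det(I+\rho^2MM')^{-1/2}\leq3\rho^{-3}.$$

Now let $\rho\geq1$ and $j=\lfloor\sqrt\rho\rfloor$. For $x_i\in[0,j^2)$, write $\lfloor x_i\rfloor=js_i+t_i$ with digits $s_i,t_i\in\{0,\dots,j-1\}$. Put $y_i=jt_{i-1}+s_{i+1}$ when both neighbors lie in this range, and $y_i=0$ otherwise.

On the event that all $x_i\in[0,j^2)$ and $t_i=s_{i+1}$ for all $i$, we have $y_i=\lfloor x_i\rfloor$. This event consists of $j^5$ unit cubes, on which the density is at least $(2\pi e)^{-5/2}\rho^{-5}$. Hence $\tilde Ee^{-|y-x|^2/2}\geq c_1\rho^{-5/2}$ for an absolute constant $c_1>0$. The ratio is at least $c_1\rho^{1/2}/3$.

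QED.

## 4 Conclusion

The explicit solution of the power utility problem in Gaussian-quadratic markets does not depend on a Markov state or on full observation. For every increasing, non-anticipating Gaussian information flow, the constant $g$, the measure $\nu$ and the exponents $\gamma_\pm$ give the value at all risk aversions, and they decide when it is finite. Strictly between the critical exponents, the unique optimal portfolio comes from linear equations.

Information affects the value but does not move the nirvana threshold. The requirement that the investor remember past signals cannot in general be removed when $\gamma>0$. Intermediate consumption in incomplete markets remains outside this solution.

## A The Information Clock and the Change of Measure

Let $\mathbb T$ consist of the rationals in $[0,T]$ and the times $t$ at which $U_t$ is not the closure of $\bigcup_{u<t}U_u$. This set is countable, since $U$ is separable. Every $U_t$ is the closure of $\bigcup\{U_u:u\in\mathbb T,\ u\leq t\}$. So the measurability required of a strategy need only be checked on $\mathbb T$.

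**Theorem 5 (Information Clock)** *Any model satisfying (A1)–(A3) can be put in the form (2) by adjoining independent Gaussian noise. This preserves the assumptions and the function $f$. If the enlarged problem has a finite value and a unique optimal strategy, that strategy does not use the added noise.*

Proof.

Let $P_t$ be the projection onto $H_t$. These projections define a spectral measure on $[0,T]\cup\{T+1\}$, with mass $I-P_T$ at $T+1$. By the spectral theorem, $H$ is a countable direct sum of spaces $L^2(\mu_j)$ on which $P_t$ acts as multiplication by $1_{[0,t]}$. Choose a probability $\mu$ dominating all the $\mu_j$. Multiplication by $(d\mu_j/d\mu)^{1/2}$ embeds $H$ isometrically in $L^2(\mu;\ell^2)$.

Let $\tau(t)=\mu([0,t])$. Composition with the quantile function of $\mu$ then gives an isometry $J:H\to L^2([0,1];\ell^2)$ with

$$JP_t=1_{[0,\tau(t)]}J .$$

Adjoin an independent isonormal process on $(JH)^\perp$, and extend $K$, $N$, $\Lambda$ and $l$ by zero. Multiplication by $1_{[0,\tau(t)]}$ preserves both $JH$ and its complement. So $\mathcal Z_{\tau(t)}$ is generated by $\mathcal F_t$ and part of the added noise. If $\phi$ vanishes on $[0,t]$, then $P_tN^*\phi=0$ by (A3), so $JN^*\phi$ vanishes on $[0,\tau(t)]$. Thus the assumptions persist.

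Let $\pi(\omega,\omega')$ be a strategy in the enlarged model, where $\omega'$ is the added noise. For almost every $\omega'$, the section $\pi(\cdot,\omega')$ is a strategy in the original model, and $X(\pi)(\cdot,\omega')=X(\pi(\cdot,\omega'))$. The last identity holds for step processes and passes to the limit in probability. By Fubini's theorem the two values agree. If $\pi$ is optimal and the value is finite, almost every section is also optimal. Uniqueness then shows that $\pi$ does not depend on $\omega'$.

QED.

We use three standard facts for $\mathbb Q\in\mathcal Q$.

- The density is the stochastic exponential of $\int v'dz$ for a predictable $v$, and $z^{\mathbb Q}=z-\int v\,ds$ is a sequence of independent $\mathbb Q$-Brownian motions. This is Girsanov's theorem.
- The entropy is $\operatorname{Ent}\mathbb Q=\frac12E^{\mathbb Q}|v|^2$ [8], [18].
- Every Hilbert space valued variable in $L^2(\mathbb Q)$ is its mean plus the integral, against $z^{\mathbb Q}$, of a unique square-integrable $\mathcal Z$-predictable process. This follows from Itô's representation theorem, applied to the product of a $\mathbb Q$-martingale with the density process.

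The third fact gives (7). There $V(s)=p_sV(s)$ because $v$ is adapted.

**Theorem 6 (Entropy Identity)** *(i) Let $\mathbb Q\in\mathcal Q$. Then $\pi^{\mathbb Q}$ is a strategy. For every strategy $\pi$, the positive part of $X(\pi)$ is $\mathbb Q$-integrable and (9) holds, with both sides possibly infinite.*

*(ii) Every deterministic pair $(\bar v,V)$ with $V(s)=p_sV(s)$ and $\int|V|^2ds<\infty$ arises in (7) from exactly one $\mathbb Q\in\mathcal Q$. Its drift is given by (5).*

Proof.

(i) Write $\xi^{\mathbb Q}(h)=\xi(h)-\langle h,v\rangle$. We have

$$\theta=m+K\xi^{\mathbb Q}+Kv,\qquad R=R^{\mathbb Q}+\langle l,v\rangle+\langle\Lambda\xi^{\mathbb Q},v\rangle+\tfrac12\langle v,\Lambda v\rangle,$$

where $R^{\mathbb Q}$ is the expression in (A2) with $\xi^{\mathbb Q}$ in place of $\xi$. These identities are algebraic for operators of finite rank, and they extend by convergence in probability. So $|\theta|^2$ and $R$ are $\mathbb Q$-integrable, and the Itô isometry gives

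$$E^{\mathbb Q}R=R_0+\langle l,\bar v\rangle+\tfrac12\langle\bar v,\Lambda\bar v\rangle+E^{\mathbb Q}\!\int_0^1\!\big(\langle\lambda(s),V(s)\rangle+\tfrac12\langle V(s),\Lambda V(s)\rangle\big)ds. \tag{13}$$

Let $\pi$ be any $U$-valued process adapted to $(\mathcal F_t)$. For real $c$ put $Y_c=c\int\pi'd\beta-c^2|\pi|^2/2$. Then $Ee^{Y_c}\leq1$, so $Ee^{Y_c^+}\leq2$. Jensen's inequality gives

$$E^{\mathbb Q}Y_c^+\leq C_0:=\operatorname{Ent}\mathbb Q+\log2 .$$

From (1) and $\langle\pi,\theta\rangle\leq|\pi|^2/8+2|\theta|^2$,

$$X(\pi)\leq R+2|\theta|^2+2Y_{1/2}^+-|\pi|^2/8 .$$

Thus $X(\pi)^+$ is integrable, and $E^{\mathbb Q}X(\pi)=-\infty$ if $E^{\mathbb Q}|\pi|^2=\infty$. This proves (9) in that case, since $\pi^{\mathbb Q}\in L^2(\mathbb Q)$.

Suppose now that $E^{\mathbb Q}|\pi|^2<\infty$. For $c>0$ we have $c|\int\pi'd\beta|\leq Y_c^++Y_{-c}^++c^2|\pi|^2/2$. Taking expectations and optimizing over $c$ gives

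$$E^{\mathbb Q}\Big|\int\pi'd\beta\Big|\leq2\big(C_0\,E^{\mathbb Q}|\pi|^2\big)^{1/2}. \tag{14}$$

We claim that

$$E^{\mathbb Q}\int\pi'd\beta=E^{\mathbb Q}\langle\pi,Nv\rangle. \tag{15}$$

First let $\pi=\eta\phi$, where $\eta\in L^2(\mathbb Q)$ is $\mathcal F_t$-measurable and $\phi\in U$ vanishes on $[0,t]$. Then

$$\int\pi'd\beta=\eta\,\xi^{\mathbb Q}(N^*\phi)+\langle\pi,Nv\rangle .$$

By (A3), $N^*\phi$ vanishes on $[0,\tau(t)]$, while $\eta$ is $\mathcal Z_{\tau(t)}$-measurable. So the first term has mean zero.

For general $\pi$, replace its values on each dyadic interval by its average over the preceding interval, using zero on the first. These step processes are finite sums of the type just treated. They are bounded in norm by $|\pi|$ and converge to $\pi$ in $U$, hence in $L^2(\mathbb Q;U)$. So (15) follows from (14). Consequently

$$E^{\mathbb Q}X(\pi)=E^{\mathbb Q}R+E^{\mathbb Q}\big[\langle\pi,\theta+Nv\rangle-\tfrac12|\pi|^2\big], \tag{16}$$

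where, by (7),

$$\theta+Nv=m+B\bar v+\int_0^1\big(k(s)+BV(s)\big)\,dz^{\mathbb Q}_s .$$

Consider any element $\bar\pi+\int L(s)\,dz_s^{\mathbb Q}$ of $L^2(\mathbb Q;U)$. Its projection onto $U_t$ is $\mathcal Z_{\tau(t)}$-measurable exactly when the projection of $L(s)$ onto $U_t$ vanishes for almost every $s>\tau(t)$. Letting $t$ range over $\mathbb T$, we see that it is a strategy exactly when $L(s)=e_sL(s)$ almost everywhere.

Hence $\pi^{\mathbb Q}$ is the orthogonal projection of $\theta+Nv$ onto the square-integrable strategies. For such a strategy, (16) becomes

$$E^{\mathbb Q}X(\pi)=E^{\mathbb Q}R+\tfrac12|m+B\bar v|^2+\tfrac12E^{\mathbb Q}\!\int_0^1\!|e_s(k(s)+BV(s))|^2ds-\tfrac12E^{\mathbb Q}|\pi-\pi^{\mathbb Q}|^2 .$$

Insert (13), multiply by $\gamma$, and subtract $\operatorname{Ent}\mathbb Q=\frac12|\bar v|^2+\frac12E^{\mathbb Q}\int|V|^2ds$. Since $V(s)=p_sV(s)$, the constant terms, the terms in $\bar v$ and the terms in $V$ give the three terms of (8). This proves (9).

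(ii) The operator $\mathbf V$ leaves the range of every $p_s$ invariant. For a fine partition of $[0,1]$ it is block triangular, with diagonal blocks of arbitrarily small norm. Its spectral radius is therefore zero. So $(I+\mathbf V)^{-1}$ is given by the Neumann series and leaves the same subspaces invariant.

It follows that $v$ in (5) is adapted. It is Gaussian, with $E|v|^2<\infty$. On each interval of a fine partition the covariance of $v$ has trace less than one, so Novikov's condition holds on that interval. By the piecewise Novikov criterion [13, Corollary 3.5.14], the stochastic exponential of $\int v'dz$ is the density of a probability $\mathbb Q$ equivalent to $\mathbb P$.

Since $\mathbf V\xi=\mathbf V\xi^{\mathbb Q}+\mathbf Vv$, equation (5) is equivalent to $v=\bar v+\mathbf V\xi^{\mathbb Q}$, which is (7). Thus $E^{\mathbb Q}|v|^2<\infty$ and $\mathbb Q\in\mathcal Q$. The same equivalence shows that $(\bar v,V)$ determines $v$, and hence $\mathbb Q$.

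QED.

## References

[1] Eduardo Abi Jaber, Enzo Miller, and Huyên Pham. Markowitz portfolio selection for multivariate affine and quadratic Volterra models. *SIAM Journal on Financial Mathematics*, 12, 2021.

[2] Michelle Boué and Paul Dupuis. A variational representation for certain functionals of Brownian motion. *Annals of Probability*, 26, 1998.

[3] Simon Brendle. Portfolio selection under incomplete information. *Stochastic Processes and their Applications*, 116, 2006.

[4] Demetres Christofides and Klas Markström. The guessing number of undirected graphs. *Electronic Journal of Combinatorics*, 18, 2011.

[5] Paolo Dai Pra, Lorenzo Meneghini, and Wolfgang J. Runggaldier. Connections between stochastic control and dynamic games. *Mathematics of Control, Signals, and Systems*, 9, 1996.

[6] Yan Dolinsky. Exponential utility maximization with delay in a continuous time Gaussian framework. *Systems & Control Letters*, 206:106270, 2025.

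[7] Yan Dolinsky and Or Zuk. A unique inverse decomposition of positive definite matrices under linear constraints. arXiv:2601.18662, 2026.

[8] Hans Föllmer. Time reversal on Wiener space. In *Stochastic Processes: Mathematics and Physics*, Lecture Notes in Mathematics 1158. Springer, 1986.

[9] Jean-Pierre Fouque and Ruimeng Hu. Optimal portfolio under fractional stochastic environment. *Mathematical Finance*, 29, 2019.

[10] Abdelali Gabih, Hakam Kondakji, and Ralf Wunderlich. Well posedness of utility maximization problems under partial information in a market with Gaussian drift. arXiv:2205.08614.

[11] Akihiko Inoue and Yumiharu Nakano. Optimal long term investment model with memory. arXiv:math/0506621, 2005.

[12] David H. Jacobson. Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games. *IEEE Transactions on Automatic Control*, 18, 1973.

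[13] Ioannis Karatzas and Steven E. Shreve. *Brownian Motion and Stochastic Calculus.* Second edition, Springer, 1991.

[14] Tong Suk Kim and Edward Omberg. Dynamic nonmyopic portfolio behavior. *Review of Financial Studies*, 9, 1996.

[15] Joseph C. Krainak, Jason L. Speyer, and Steven I. Marcus. Static team problems, Part I: Sufficient conditions and the exponential cost criterion. *IEEE Transactions on Automatic Control*, 27, 1982.

[16] Kazutaka Kuroda and Hideo Nagai. Risk-sensitive portfolio optimization on infinite time horizon. *Stochastics and Stochastics Reports*, 73, 2002.

[17] Peter Lakner. Optimal trading strategy for an investor: The case of partial information. *Stochastic Processes and their Applications*, 76:77–97, 1998.

[18] Joseph Lehec. Representation formula for the entropy and functional inequalities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 49, 2013.

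[19] Jun Liu. Portfolio selection in stochastic environments. *Review of Financial Studies*, 20, 2007.

[20] Robert C. Merton. Optimum consumption and portfolio rules in a continuous-time model. *Journal of Economic Theory*, 3:373–413, 1971.

[21] Søren Riis. Information flows, graphs and their guessing numbers. *Electronic Journal of Combinatorics*, 14, 2007.

[22] Mark S. Tenney. Dynamic dynamic-programming solutions for the portfolio of risky assets. General Insurance Convention and ASTIN Colloquium, Glasgow, 1998.

[23] Peter Whittle. Risk-sensitive linear/quadratic/Gaussian control. *Advances in Applied Probability*, 13, 1981.
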